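\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\maj}{maj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Sampling Bounds for the Margin of Victory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin of victory of an election is the least number of votes that must be rewritten to alter its set of winners. Dey and Narahari showed how to estimate it in polynomial time, from a sample whose size does not depend on the number of voters, for scoring rules, $k$-approval, approval, Bucklin, maximin, and Copeland$^\alpha$. Their estimators are designed and analyzed rule by rule.

We derive all six results from one estimator, with a short and self-contained proof. The estimator measures how far the sampled tallies must move, in the maximum norm, before the winners change. Since this quantity is a distance, its error is controlled by the triangle inequality. The proof covers elections with tied winners and gives smaller sample sizes. For the Bucklin rule, it also removes the multiplicative error.
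\end{abstract}

\section{Introduction}

A voting rule tells us who has won an election, but not how narrowly. The usual measure of closeness is the \emph{margin of victory}, which counts the votes that an adversary would have to rewrite in order to obtain a different outcome. This paper is about learning that number approximately while looking at only a few of the votes.

\subsection{Motivation}

Close elections need large polls and long audits, so a pollster or an auditor wants some idea of the margin before the main work begins. Dey and Narahari~\cite{DN15} showed that a small random sample provides one for many voting rules. These include maximin and Copeland$^\alpha$, for which the exact margin is $\mathsf{NP}$-hard to compute~\cite{Xia12}.

For each rule, they compare the margin with a statistic defined in terms of the winner and a closest rival. The sample may have a different winner and a different rival, so each statistic needs its own error analysis. In addition, $k$-approval needs an extremal argument to remove the dependence on the number of candidates, and Copeland$^\alpha$ relies on a theorem of Xia~\cite{Xia12}. We show that a statistic whose definition singles out no candidate makes the separate analyses unnecessary.

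\subsection{Our Contributions}

Throughout, an election has $n\ge1$ votes and $m\ge 2$ candidates, $M$ is its margin of victory, and $\eps,\delta\in(0,1)$. An algorithm knows $n$ and may inspect votes of its choice. Its \emph{sample complexity} is the largest number of votes that it inspects.

\begin{definition}[$(c,\eps,\delta)$--\textsc{MoV}~\cite{DN15}]
Given an election, output a number $\hat M$ such that $|\hat M-M|\le cM+\eps n$ with probability at least $1-\delta$.
\end{definition}

The main result of~\cite{DN15} is the collection of polynomial time algorithms in the left half of Table~\ref{tab:results} (Theorems 3--8 there). Our Theorem~\ref{thm:main} gives the right half. In every row, the parameter $c$ is at most the earlier one and the sample is smaller, even after rounding up.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{|c||c|c||c|c|}\hline
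 & \multicolumn{2}{c||}{\textbf{Dey and Narahari}} & \multicolumn{2}{c|}{\textbf{Theorem~\ref{thm:main}}}\\\cline{2-5}
\textbf{Voting rule} & $c$ & Samples & $c$ & Samples\\\hline\hline
Scoring rules & $\frac13$ & $\frac{12}{\eps^2}\ln\frac{2m}{\delta}$ & $\frac13$ & $\frac{32}{3\eps^2}\ln\frac{2m}{\delta}$\\\hline
$k$-approval & $0$ & $\frac{12}{\eps^2}\ln\frac{2k}{\delta}$ & $0$ & $\frac{6}{\eps^2}\ln\frac{2k}{\delta}$\\\hline
Approval & $0$ & $\frac{12}{\eps^2}\ln\frac{2m}{\delta}$ & $0$ & $\frac{6}{\eps^2}\ln\frac{2m}{\delta}$\\\hline
Bucklin & $\frac13$ & $\frac{12}{\eps^2}\ln\frac{2m}{\delta}$ & $0$ & $\frac{6}{\eps^2}\ln\frac{m^2}{\delta}$\\\hline
Maximin & $\frac13$ & $\frac{24}{\eps^2}\ln\frac{2m}{\delta}$ & $\frac13$ & $\frac{32}{3\eps^2}\ln\frac{m^2}{\delta}$\\\hline
Copeland$^\alpha$ & $1-\frac{2}{2\log m+3}$ & $\frac{96}{\eps^2}\ln\frac{2m}{\delta}$ & $1-\frac{2}{\lceil\log_2 m\rceil+2}$ & $\frac{24}{\eps^2}\ln\frac{m^2}{\delta}$\\\hline
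\end{tabular}
\caption{Polynomial time algorithms for $(c,\eps,\delta)$--\textsc{MoV}. For Copeland$^\alpha$, \cite{DN15} states $c=1-O(1/\log m)$; we list the explicit value from its proof.}
\label{tab:results}
\end{table}

We write the tallies of an election as a table. The \emph{radius} $R$ of a table is its distance, rounded up, from the real tables that have a different set of winners. The proof then has three steps.
\begin{itemize}
\item The radius is easy to compute, is at most $M$, and changes little when the table changes little. None of this depends on which rule is used (Section~\ref{sec:radius}).
\item Conversely, $M\le KR$ for a small factor $K$. We show this by repeating one operation: put a challenger first and a winner last in a suitable vote (Lemmas~\ref{lem:min} and~\ref{lem:maj}). This is the only step that distinguishes between the rules.
\item The sampled table is close to the true one. One tail bound (Lemma~\ref{lem:chernoff}) gives this for every rule, including the $\ln k$ dependence for $k$-approval.
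\end{itemize}

\subsection{Related Work and Discussion}

The problem and the results that we reprove are due to Dey and Narahari~\cite{DN15}. See also Dey's thesis~\cite{Dey17} and the article of Bhattacharyya and Dey~\cite{BD21}, which treat winner prediction as well. The margin-of-victory arguments of~\cite{DN15} start from a single winner, although the margin is defined there for a set of winners. Tied Bucklin and Copeland$^\alpha$ elections can have a margin linear in $n$, and we treat them along with all the others.

Xia~\cite{Xia12} studied the computation of the margin when all votes are available. He gave exact algorithms for scoring rules, approval, and Bucklin, and approximation algorithms for maximin and Copeland. For Copeland elections with a unique winner, our radius is essentially his \emph{relative margin}, and he proved the corresponding case of Lemma~\ref{lem:maj} with the factor $2(\lceil\log m\rceil+1)$. We prove that case directly, by the usual greedy halving argument. The vote changes in Lemma~\ref{lem:min} are essentially those in Lemmas 1, 2, and 5 of~\cite{DN15}. Viewing a rule as a function of a sum of vectors follows Xia and Conitzer~\cite{XC08}.

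The stability of the distance to a different outcome is a familiar tool in differential privacy~\cite{DL09,TS13}. Hillebrand et al.~\cite{HMSV26} recently used the low sensitivity of the margin, and of the maximin score gap, to publish winners privately. Dimension-free bounds for empirical means are studied in much greater generality by Cohen and Kontorovich~\cite{CK23}. Our Lemma~\ref{lem:chernoff} is a direct route to the bound that~\cite{DN15} uses for $k$-approval. What this paper adds is the observation that one distance, taken between tallies, can replace all the statistics of~\cite{DN15} together with their error analyses. No result from these works is assumed below.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} describes the rules and proves the tail bound. Section~\ref{sec:lower} records the companion lower bound and is not used elsewhere. Section~\ref{sec:upper} proves the main theorem, and Section~\ref{sec:con} concludes.

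\section{Preliminaries}\label{sec:prelim}

A vote is a ranking of the candidates, except in approval voting, where it is a subset of them. A \emph{table} is a real matrix $U$ with one row $U_x$ for each candidate $x$. We write $\|U\|$ for the largest absolute value of an entry, and $U_x+t$ for the row obtained by adding $t$ to every entry of $U_x$.

Each of our rules turns a vote $v$ into a table $f(v)$ with entries in $[0,1]$, and the \emph{tally} of the election is $T=\sum_v f(v)$. The rule also specifies a function $\phi$ on rows that is nondecreasing in every entry. For any table $U$, let $W(U)$ be the set of candidates $x$ with the highest \emph{score} $\phi(U_x)$. The winners of the election are $W(T)$. Only two kinds of $\phi$ occur. One is the minimum entry of the row, and the other counts majorities: for $\alpha\in[0,1]$,
\[
\maj_\alpha(u)=\sum_j g(u_j),\qquad\text{where}\quad
g(a)=\begin{cases}0&\text{if }a<n/2,\\ \alpha&\text{if }a=n/2,\\ 1&\text{if }a>n/2.\end{cases}
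\]
Table~\ref{tab:rules} lists the rules. In it, $B$ is an upper bound on the sum of all entries of $f(v)$, and $K$ is the factor that we establish in Section~\ref{sec:upper}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|c|c|c|}\hline
\textbf{Voting rule} & \textbf{Entries of the row} $f_x(v)$ & $\phi$ & $B$ & $K$\\\hline\hline
Scoring rules & $\alpha_i$, where $i$ is the position of $x$ in $v$ & $\min$ & $m$ & $2$\\\hline
$k$-approval, $1\le k<m$ & $[x\text{ is in the top }k\text{ of }v]$ & $\min$ & $k$ & $1$\\\hline
Approval & $[v\text{ approves }x]$ & $\min$ & $m$ & $1$\\\hline
Maximin & $[v\text{ prefers }x\text{ to }y]$ for each $y\ne x$ & $\min$ & $\binom m2$ & $2$\\\hline
Bucklin & $[x\text{ is in the top }j\text{ of }v]$ for $1\le j<m$ & $\maj_1$ & $\binom m2$ & $1$\\\hline
Copeland$^\alpha$ & $[v\text{ prefers }x\text{ to }y]$ for each $y\ne x$ & $\maj_\alpha$ & $\binom m2$ & $\lceil\log_2m\rceil+1$\\\hline
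\end{tabular}
\caption{The six rules. A bracket is $1$ if its condition holds and $0$ otherwise. For the first three rules, a row has a single entry.}
\label{tab:rules}
\end{table}

These descriptions give the same winners as the definitions in~\cite{DN15}. A score vector can be shifted and scaled so that $1=\alpha_1\ge\dots\ge\alpha_m=0$, and we assume this has been done. If $N$ votes prefer $x$ to $y$, the pairwise margin is $2N-n$, so maximin and Copeland$^\alpha$ can be expressed in terms of $N$. Finally, the Bucklin winners minimize the least $j$ for which at least half of the votes have $x$ in their top $j$, and for this $j$ we have $\maj_1(T_x)=m-j$. For statements about running time, the parameters of the rule are rational.

\begin{definition}[Margin of victory]
The margin $M$ is the least number of votes whose replacement can produce an election with a set of winners other than $W(T)$.
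\end{definition}

\subsection{Chernoff Bound}

We use a form of the Chernoff bound with the mean as a prefactor. With it, a union bound over the entries of a table costs a factor $B$, however many entries there are.

\begin{lemma}\label{lem:chernoff}
Let $\bar X$ be the average of $\ell$ independent copies of a random variable $X\in[0,1]$ with mean $p$. If $0<\eta\le1$ and $u=\ell\eta^2/3\ge\ln2$, then $\Pr[\,|\bar X-p|\ge\eta\,]\le 2p\,e^{-u}$.
\end{lemma}

\begin{proof}
Put $\theta=2\eta/3$ and $Y=\theta\ell(\bar X-p)$. Since $e^z\le1+z+\frac34z^2$ for $|z|\le1$, and $\E X^2\le p$, we have $\E e^{\pm\theta X}\le\exp(\pm\theta p+p\eta^2/3)$. Hence $\E e^{\pm Y}\le e^{pu}$, and by convexity
\[
\E[\cosh Y-1]\le e^{pu}-1\le p\,(e^u-1).
\]
If $|\bar X-p|\ge\eta$, then $|Y|\ge2u$, so $\cosh Y-1\ge\frac12(e^{2u}-2)\ge\frac12e^u(e^u-1)$. Now apply Markov's inequality to $\cosh Y-1\ge0$.
\end{proof}

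\section{Sample Complexity Lower Bound}\label{sec:lower}

For completeness we include the lower bound of~\cite{DN15}, which has $8e\sqrt\pi$ in place of our $4$. The reduction to testing a coin is theirs. We only replace their citation of~\cite{CEG95} by the standard two-point computation. Their construction also needs $\eps\le(1-c)/6$, and some such restriction is necessary, because $n/2$ is always a valid answer when $\eps\ge1/2$.

\begin{theorem}\label{thm:lower}
Let $c\in[0,1)$ and $\eps\le(1-c)/6$. For the rules of Table~\ref{tab:rules}, and for any rule that agrees with plurality on two candidates, every $(c,\eps,\delta)$--\textsc{MoV} algorithm for two-candidate elections has sample complexity at least $\frac{(1-c)^2}{36\eps^2}\ln\frac1{4\delta}$.
\end{theorem}

\begin{proof}
Let $\beta=3\eps/(1-c)\le1/2$ and let $n$ be even. Consider two elections in which $n/2$ and $\lceil(1/2+\beta)n\rceil$ votes, respectively, support the first candidate, and the rest support the second. Their margins are $1$ and at least $\beta n$. A valid answer is at most $2+\eps n$ for the former and at least $2\eps n$ for the latter. So for large $n$ the algorithm tells them apart, with error probability at most $\delta$ on each.

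Present the votes in random order. If the sample complexity is $\ell$, we may assume that the algorithm reads exactly $\ell$ distinct votes, and these form a uniform sample without replacement. As $n\to\infty$, the two laws of this sample tend to the laws $P$ and $Q$ of $\ell$ independent coin tosses with success probabilities $1/2$ and $1/2+\beta$. Therefore $\sum\min(P,Q)\le2\delta$. Since $\sum\max(P,Q)\le2$, the Cauchy--Schwarz inequality gives
\[
4\delta\ge\Big(\sum\sqrt{PQ}\Big)^2=\bigg(\frac{1+\sqrt{1-4\beta^2}}2\bigg)^{\ell}\ge(1-2\beta^2)^\ell\ge e^{-4\beta^2\ell}.\qedhere
\]
\end{proof}

\section{Sampling Based Algorithm}\label{sec:upper}

The algorithm outputs a fixed multiple of the radius of the sampled tally. We first establish the general properties of the radius, then compare it with the margin, and finally analyze the sample.

\subsection{The Radius of a Table}\label{sec:radius}

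\begin{definition}[Radius]
For a table $U$ with entries in $[0,n]$, the radius $R(U)$ is the least integer $t\ge1$ such that some real table $U'$ satisfies $\|U'-U\|\le t$ and $W(U')\ne W(U)$.
\end{definition}

The table $U'$ need not come from an election, and this makes the radius easy to compute. Fix $U$, and consider a pair $(w,x)$ with $w\in W(U)$ and $x\ne w$. The \emph{lead} of this pair in a table $U'$ is $\phi(U'_w)-\phi(U'_x)$. Call a lead an \emph{upset} if it is negative, or if it is zero and $x\notin W(U)$. Any lead smaller than an upset is again an upset.

No pair has an upset in $U'$ exactly when the members of $W(U)$ are tied there and are strictly ahead of everyone else. So $W(U')\ne W(U)$ if and only if some pair has an upset. Since $\phi$ is nondecreasing, the smallest lead of $(w,x)$ over all tables within distance $t$ of $U$ is
\[
\lambda_t(w,x)=\phi(U_w-t)-\phi(U_x+t).
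\]
Consequently,
\begin{equation}\label{eq:radius}
R(U)=\min\{t\in\{1,2,\dots\}:\ \lambda_t(w,x)\text{ is an upset for some pair }(w,x)\}.
\end{equation}
The lead $\lambda_t$ is nonincreasing in $t$, and $\lambda_n\le\phi(0,\dots,0)-\phi(n,\dots,n)<0$. Thus $R(U)\le n$, and binary search finds $R(U)$ with $O(m^2\log 2n)$ evaluations of $\phi$.

The next lemma is the entire error analysis, for all six rules.

\begin{lemma}\label{lem:radius}
We have $R(T)\le M$. Moreover, if $U$ and $U'$ have entries in $[0,n]$ and $\|U-U'\|\le h$ for an integer $h\ge1$, then $|R(U)-R(U')|\le h$.
\end{lemma}

\begin{proof}
Replacing $M$ votes moves each entry of $T$ by at most $M$, which gives the first claim. If $W(U)=W(U')$, the two radii are rounded distances to the same set of tables, and the triangle inequality gives the second. If $W(U)\ne W(U')$, both radii lie between $1$ and $h$.
\end{proof}

We now show that $M\le K\,R(T)$. For the next two lemmas, let $t=R(T)$, and use~\eqref{eq:radius} to fix a pair $(w,x)$ for which $\lambda_t=\lambda_t(w,x)$ is an upset. Upsets always refer to the original winners $W(T)$.

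To \emph{flip} a vote is to replace it by one that ranks $x$ first and $w$ last or, in approval voting, by one that approves only $x$. A flipped vote contributes $0$ to every entry of row $w$ and $1$ to every entry of row $x$. Hence a flip never raises an entry of row $w$ and never lowers an entry of row $x$. It suffices to turn the lead of $(w,x)$ into an upset with at most $Kt$ flips.

\subsection{Scoring Rules, Approval, and Maximin}

\begin{lemma}\label{lem:min}
For scoring rules and maximin, $M\le2R(T)$. For approval and $k$-approval, $M\le R(T)$.
\end{lemma}

\begin{proof}
Here $\lambda_t=\lambda_0-2t$, so lowering the lead by $2t$ is enough. We flip one vote at a time and stop at the first upset. In particular, the lead is nonnegative before each flip.

\emph{Scoring rules.} The lead is $\sum_v(f_w(v)-f_x(v))$, so some term is nonnegative. Flipping that vote turns the term into $-1$. Thus $2t$ flips suffice.

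\emph{Approval and $k$-approval.} If $x\in W(T)$, the lead starts at zero, and one flip as above suffices. Otherwise the lead is positive before each flip, so some term equals $1$. Flipping that vote lowers the lead by two, so $t$ flips suffice.

\emph{Maximin.} A candidate ranked first in some vote has a positive score. So $w$ has a positive score before each flip: at the start because it is a winner, and later because it is not behind $x$. Flip a vote that contributes $1$ to a smallest entry of row $w$. This lowers the lead by at least one, so $2t$ flips suffice.
\end{proof}

\subsection{Bucklin and Copeland$^\alpha$ Voting Rules}

\begin{lemma}\label{lem:maj}
For Bucklin, $M\le R(T)$. For Copeland$^\alpha$, $M\le(\lceil\log_2m\rceil+1)R(T)$.
\end{lemma}

\begin{proof}
Call an entry $a$ of the current tally \emph{open} if it is in row $w$ and $g(a)>0$, or if it is in row $x$ and $g(a)<1$. To each open entry, attach the set of votes whose flip would move it. These are the votes contributing $1$ to it in the case of row $w$, and those contributing $0$ in the case of row $x$. Every such set has at least $n/2$ members. We claim that at most $K$ votes suffice to meet all these sets.

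\emph{Bucklin.} The sets from row $w$ are nested, and so are the sets from row $x$. The latter have more than $n/2$ members, because $g(n/2)=1$. So the smallest sets of the two chains intersect, and one vote meets every set. (For an empty chain, use the set of all votes.)

\emph{Copeland$^\alpha$.} By averaging, some vote lies in at least half of the sets that have not yet been met. There are at most $2m-2<2^K$ sets, so $K$ such choices meet them all.

Flip the chosen votes, and repeat for $t$ rounds in total. Each round moves every open entry by at least one, and no entry ever moves back. At the end, each entry of row $w$ has fallen by at least $t$ or has $g$-value $0$. Likewise, each entry of row $x$ has risen by at least $t$ or has $g$-value $1$. So $w$ scores at most $\phi(T_w-t)$ and $x$ scores at least $\phi(T_x+t)$. The lead is at most $\lambda_t$, and is therefore an upset.
\end{proof}

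\subsection{The Estimator}

\begin{theorem}\label{thm:main}
Take any rule in Table~\ref{tab:rules}, with its values of $B$ and $K$, and let $c=\frac{K-1}{K+1}$. Then $(c,\eps,\delta)$--\textsc{MoV} can be solved in polynomial time with sample complexity at most
\[
\ell=\left\lceil\frac{6(1+c)^2}{\eps^2}\ln\frac{2B}\delta\right\rceil .
\]
\end{theorem}

\begin{proof}
If $n\le\ell$, read all the votes and let $\hat T=T$. Otherwise draw votes $v_1,\dots,v_\ell$ independently and uniformly, and let $\hat T=\frac n\ell\sum_i f(v_i)$. Output
\[
\hat M=(1+c)\,R(\hat T),
\]
which is computable in polynomial time by~\eqref{eq:radius}.

Lemmas~\ref{lem:radius}--\ref{lem:maj} give $M/K\le R(T)\le M$. Since $(1+c)/K=1-c$, the number $(1+c)R(T)$ is within $cM$ of $M$. Put $\gamma=\eps/(1+c)$. It remains to show that $|R(\hat T)-R(T)|\le\gamma n$ with probability at least $1-\delta$.

This is trivial if $n\le\ell$. Otherwise $n>\ell>4/\gamma^2$, so $\gamma n>4$, and the integer $h=\lfloor\gamma n\rfloor$ is at least $\frac34\gamma n$. For $\eta=h/n$ we then have $\ell\eta^2/3\ge\frac{3}{16}\ell\gamma^2\ge\ln(2B/\delta)\ge\ln 2$. By Lemma~\ref{lem:chernoff}, an entry of $T$ with value $pn$ differs from its estimate by more than $h$ with probability at most $p\delta/B$. The values $p$ of all the entries add up to at most $B$. Hence $\|\hat T-T\|\le h$ with probability at least $1-\delta$, and in that event Lemma~\ref{lem:radius} gives $|R(\hat T)-R(T)|\le h\le\gamma n$.
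\end{proof}

Table~\ref{tab:results} follows by substitution. For $K=1$ we get $c=0$ and $6(1+c)^2=6$. For $K=2$ we get $c=1/3$ and $6(1+c)^2=32/3$. In every case $c=1-2/(K+1)$ and $6(1+c)^2<24$, and for the last three rules $2B<m^2$.

\section{Conclusion}\label{sec:con}

The six sampling bounds of Dey and Narahari all follow from estimating one distance between tallies. To apply the same argument to another rule of this form, one only has to bound the ratio $M/R(T)$. For approval, $k$-approval, and Bucklin, the radius equals the margin, so the error is purely additive. It would be interesting to know whether a comparably simple distance works for elimination rules such as instant runoff, where the winner is not determined by scoring each row separately.

\end{document}
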